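# How smooth a kernel is too smooth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karvonen and Oates advise against analytic kernels in Gaussian process interpolation and suggest Gevrey kernels as an infinitely smooth alternative. We show that interpolation breaks down long before the kernel becomes analytic, and we locate the point at which it does. Let the spectral density decay as $e^{-w(|\omega|)}$, with $w(t)$ convex in $\log t$, and let the inputs be any quasi-uniform points in a cube. The conditional mean converges for every infinitely differentiable function if and only if $w(t)=O(\log^2t)$. An infinitely smooth kernel attains the optimal convergence exponent for finitely smooth functions if and only if $w(t)=o(\log^2t)$. One explicit sum of Gaussian kernels therefore has the optimal exponent, and error bars with the same exponent, for every smoothness at once. Tuning the lengthscale rescues some kernels beyond this threshold, but no data-driven lengthscale rescues a Gevrey kernel. For the Gaussian kernel on a $d$-dimensional grid we compute the loss exactly: the best lengthscale divides the optimal exponent by $2d+1$, and maximum likelihood divides it by $3d$.

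## 1 Introduction

To choose a kernel is to guess how smooth the latent function is. Among Matérn kernels it is harmless to guess too high, since on well-spread inputs every Matérn of sufficiently large order converges at the best possible rate. It is tempting to dispose of the guess by using an infinitely smooth kernel, most often the *Gaussian kernel*

$$k(x,y)=\exp\Big(-\frac{|x-y|^2}{2\ell^2}\Big). \tag{1.1}$$

Karvonen and Oates (2026) argue against this choice and trace its defects to analyticity. They show that for *Gevrey kernels*, which have spectral density $\exp(-c|\omega|^\eta)$ with $0<\eta<1$, the conditional variance does not collapse away from the data.

Their theorems concern the conditional variance and the kernel matrix, neither of which depends on the latent function. They leave open which smooth kernels predict well, and report errors of the right size, when the smoothness of that function is unknown. This article answers that question.

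### 1.1 Contributions

Suppose that a function of smoothness $\nu$ is observed exactly at points of $[0,1]^d$ with spacing about $1/N$. Call a method *rate-optimal* if its uniform error is $N^{-\nu+o(1)}$. Write the spectral density of the kernel as $e^{-w(|\omega|)}$. Besides the familiar kernels, we consider

$$k_\gamma(x,y)=\sum_{j=0}^\infty e^{-j^\gamma}\exp\Big(-\frac{4^j|x-y|^2}{2\ell^2}\Big),\qquad \gamma>1. \tag{1.2}$$

The following holds in every dimension and for every quasi-uniform sequence of inputs.

| Kernel | Order of $w(t)$ | Fixed lengthscale | Best lengthscale |
|---|---|---|---|
| $k_\gamma$, $\gamma<2$ | $\log^\gamma t$ | rate-optimal for every $\nu$ | rate-optimal |
| $k_2$ | $\log^2t$ | loses a power of $N$, but converges on $C^\infty$ | rate-optimal |
| $k_\gamma$, $\gamma>2$ | $\log^\gamma t$ | diverges | rate-optimal |
| Gevrey, inverse multiquadric, Gaussian | $t^\eta$, $t$, $t^2$ | diverges | loses a fixed fraction of the exponent |

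**Threshold 1: Log-normal decay.** For a fixed lengthscale the dividing line is $w(t)\asymp\log^2t$ (Theorem 3.2). Beyond it, the conditional mean diverges for a generic $C^\infty$ function and for almost every Matérn sample path. Below it, the kernel adapts to every finite smoothness, and estimating a single scale parameter gives error bars with the correct exponent (Theorem 3.3).

**Threshold 2: Gevrey decay.** If the lengthscale may be tuned, the line moves to where $w$ begins to grow like a power (Theorem 4.1). The lower bound holds on one sample path for all lengthscales $\ell\le N$ simultaneously. It therefore covers maximum likelihood, cross-validation, and an oracle that sees the latent function. For the Gaussian kernel on a grid the oracle error is $N^{-\nu/(2d+1)+o(1)}$ and the maximum likelihood error is $N^{-\nu/(3d)+o(1)}$ (Theorem 4.2).

### 1.2 Excessive smoothness in the literature

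Stein (1999) is the classical source for preferring Matérns. That too smooth a Matérn remains rate-optimal follows from Narcowich et al. (2006) and Tuo and Wang (2020). Our upper bound uses their device of splitting frequencies at the resolution of the design. Karvonen and Bachoc (2025) study scale estimation under such misspecification. Wenzel and Santin (2026) analyse the optimal lengthscale of finitely smooth kernels and leave the infinitely smooth case open.

The Runge phenomenon for Gaussian and inverse quadratic kernels on an interval was analysed by potential theory in Platte and Driscoll (2005) and Platte (2011). Those methods require analyticity. Our instability argument is instead a local, multivariate relative of that of Platte et al. (2011), which rests on the polynomials of Coppersmith and Rivlin (1992). The boundary matters, since Gaussian interpolation has optimal Sobolev rates on an infinite lattice (Hangelbroek et al., 2012). The error floor caused by short lengthscales is known as saturation (Maz'ya and Schmidt, 2007), and Boyd (2010) discusses its conflict with the Runge phenomenon.

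Loh and Lam (2000) use the explicit determinant of the Gaussian kernel matrix on a grid, as we do. Pramanick and Karvonen (2026) bound estimators of the Gaussian lengthscale from below when the latent function is at least as smooth as the kernel. Qaqish et al. (2026) treat the well-specified noisy model. The two thresholds and the exponents in Theorem 4.2 appear to be new.

### 1.3 Which kernel, then?

Gevrey kernels are not a safe replacement for the Gaussian in interpolation, even if the latent function is known to be infinitely differentiable. A user who does not want to choose a Matérn order can take $k_{3/2}$ in (1.2), which is explicit in every dimension. Summing kernels over scales is an old idea (e.g., Opfer, 2006). Our results determine how fast the weights may decay.

The results are asymptotic and concern zero-mean interpolation without a nugget. With noise or regularisation the Gaussian kernel can be tuned to be nearly optimal (van der Vaart and van Zanten, 2009; Eberts and Steinwart, 2013). The instability we exhibit occurs near a corner of the cube. All our lower bounds on the uniform error hold for the $L^2$ error after multiplication by $N^{-d/2}$, but we do not determine sharp $L^2$ rates.

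## 2 Gaussian processes

### 2.1 Kernels

We consider stationary kernels

$$k(x,y)=\Phi\Big(\frac{x-y}{\ell}\Big),\qquad \Phi(x)=\int_{\mathbb R^d}e^{i\omega\cdot x}s(\omega)\,d\omega,$$

where the spectral density $s$ is even. The Euclidean norm is denoted $|\cdot|$.

**Definition 2.1.** The kernel is *regular* if there are $a\ge1$ and a function $S=e^{-w}$ such that

$$a^{-1}S(a|\omega|)\le s(\omega)\le aS(|\omega|/a). \tag{2.1}$$

Here $w\in C[0,\infty)\cap C^1(0,\infty)$, $w(0)=0$, and the *local order* $p(t)=tw'(t)$ is non-decreasing and tends to infinity.

Near frequency $t$, a regular kernel resembles a Matérn whose spectral density decays as $|\omega|^{-p(t)}$. The condition $p\to\infty$ says that the kernel is infinitely differentiable. Examples are the Gaussian ($w=t^2/2$), integrable inverse multiquadrics ($w=t$), isotropic and product Gevrey kernels ($w=t^\eta$), and their anisotropic versions.

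Finiteness of $w(0)$ forces $p(0+)=0$, so $w$ is non-decreasing. Convexity of $w$ in $\log t$ gives

$$S(t)\le S(t_0)(t_0/t)^{p(t_0)}\qquad(t,t_0>0), \tag{2.2}$$

$$w(t)-w(1)\le p(t)\log t\le w(t^2)\qquad(t\ge1). \tag{2.3}$$

### 2.2 Interpolation

Let $D=[0,1]^d$. The designs $X_N\subset D$, $N=1,2,\dots$, are always *quasi-uniform*: for some $\rho\ge1$, every point of $D$ is within $\rho/N$ of $X_N$, and distinct points of $X_N$ are at least $1/(\rho N)$ apart. Thus $n=\#X_N\asymp N^d$.

Let $\mathsf y$ contain the values of $f$ on $X_N$, let $\mathsf K$ be the kernel matrix, and let $\mathsf k(x)=(k(x,x_j))_j$. The conditional mean, conditional variance, and maximum likelihood estimate of the scale are

$$I_{N,\ell}f(x)=\mathsf k(x)^\top\mathsf K^{-1}\mathsf y,\qquad \mathbb V(x)=k(x,x)-\mathsf k(x)^\top\mathsf K^{-1}\mathsf k(x),\qquad \hat\sigma^2=\frac{\mathsf y^\top\mathsf K^{-1}\mathsf y}{n}.$$

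Fix $\nu>0$. Let $F$ be a centred stationary Gaussian process with spectral density $\asymp(1+|\omega|)^{-2\nu-d}$, such as a Matérn process of order $\nu$. Its paths are locally $C^\beta$ for every $\beta<\nu$, and its reproducing kernel Hilbert space (RKHS) is $H^{\nu+d/2}(\mathbb R^d)$. The sample path error and the worst-case error are

$$e_N(\ell)=\|F-I_{N,\ell}F\|_{L^\infty(D)},\qquad e_N^{\rm wc}(\ell)=\sup_{\|f\|_{H^{\nu+d/2}}\le1}\|f-I_{N,\ell}f\|_{L^\infty(D)}.$$

For both, the best rate that any method can achieve is $N^{-\nu+o(1)}$. All statements about $F$ hold almost surely.

## 3 The log-normal threshold

The price of using a smooth kernel is exponential in its local order at the resolution of the design.

**Theorem 3.1 (Price of smoothness).** *Let $k$ be regular and fix $\ell$. There are $c,C>0$ such that, as $N\to\infty$,*

$$e_N(\ell)\ge N^{-\nu-o(1)}\exp\big(c\min\{p(cN),N\}\big).$$

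*If $p(t)=o(t)$, then for all large $N$,*

$$e_N(\ell)\le N^{-\nu}\sqrt{\log N}\,\exp\big(Cp(CN)\big).$$

*The same bounds hold for $e_N^{\rm wc}(\ell)$.*

*Proof.* See Section 5.3. The lower bound uses band-limited functions that are exponentially small on the design, are large near a corner, and are nevertheless reproduced by the interpolant. ∎

**Theorem 3.2 (Log-normal threshold).** *Let $k$ be regular, and fix $\ell$ and $\nu$.*

1. *The conditions $e_N(\ell)=N^{-\nu+o(1)}$, $e_N^{\rm wc}(\ell)=N^{-\nu+o(1)}$, and $w(t)=o(\log^2t)$ are equivalent.*
2. *$I_{N,\ell}f\to f$ uniformly for every $f\in C^\infty(D)$ if and only if $w(t)=O(\log^2t)$. Otherwise $\sup_N\|I_{N,\ell}f\|_\infty=\infty$ for all $f$ outside a meagre subset of $C^\infty(D)$.*
3. *If $w(t)/\log^2t\to\infty$, then $\|F-I_{N,\ell}F\|_{L^2(D)}$ grows faster than every power of $N$.*

*Proof.* See Section 5.3. ∎

The conditions on $w$ do not involve $\nu$, $d$, or the design. For a Gevrey kernel of order $\eta$, Theorem 3.1 gives $\log e_N(\ell)\asymp N^\eta$.

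For every regular kernel the unscaled variance decays faster than any power of $N$, so it understates the error. Below the threshold, estimating the scale repairs this.

**Theorem 3.3 (Calibration).** *Let $k$ be regular with $w(t)=o(\log^2t)$, and fix $\ell,\nu,\delta>0$. If the data come from $F$, then*

$$\hat\sigma\,\mathbb V(x)^{1/2}=N^{-\nu+o(1)}$$

*uniformly over the points $x\in D$ at distance at least $\delta/N$ from $X_N$.*

*Proof.* See Section 5.3. ∎

At all these points simultaneously, the error is thus at most $N^{o(1)}$ fitted standard deviations, while the credible intervals shrink with the optimal exponent. The next proposition supplies kernels on both sides of the threshold.

**Proposition 3.4.** *For $\gamma>1$ the kernel $k_\gamma$ in (1.2) is regular, with $w(t)\asymp\log^\gamma t$ and $p(t)\asymp\log^{\gamma-1}t$ as $t\to\infty$.*

*Proof.* See Section 5.3. ∎

## 4 What about lengthscale estimation?

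Shortening the lengthscale lowers the local order seen by the design, but introduces a saturation error. We study this trade-off for *Gaussian mixtures*, by which we mean kernels with

$$s(\omega)=\int_0^\infty e^{-\tau|\omega|^2}\,d\mu(\tau)$$

for a finite positive measure $\mu$. The Gaussian kernel, integrable inverse multiquadrics, isotropic Gevrey kernels, and all $k_\gamma$ are of this form.

**Theorem 4.1 (Gevrey threshold).** *Let $k$ be a regular Gaussian mixture.*

1. *If $p(t)/w(t)\to0$ as $t\to\infty$, then for every $\nu$ there are deterministic $\ell_N\le1$ such that $e_N(\ell_N)\le N^{-\nu+o(1)}$.*
2. *If $\liminf_{t\to\infty}p(t)/w(t)>0$, there is $\kappa>0$, depending only on $\Phi$, $d$ and $\rho$, such that for every $\nu$ and all large $N$,*
$$\inf_{0<\ell\le N}e_N(\ell)\ge N^{-(1-\kappa)\nu}.$$

*Proof.* See Section 5.4. ∎

For $w(t)=t^\eta$ we have $p/w=\eta$, so the second case includes every isotropic Gevrey kernel, however small its order. For the Gaussian kernel on a grid the loss can be computed. Let $\hat\ell_N$ be a maximum likelihood estimate with the scale profiled out, that is, a minimiser over $(0,N]$ of

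$$\mathcal L=\log\hat\sigma^2+n^{-1}\log\det\mathsf K.$$

**Theorem 4.2 (Exact rates for the Gaussian kernel).** *Consider the kernel (1.1) and the grid $X_N=\{0,1/N,\dots,1\}^d$. Define $b$ by $\ell=(\pi N)^{-1}\sqrt{12b\log N}$. Uniformly for $b$ in compact subsets of $(0,\infty)$,*

$$e_N(\ell)=N^{\max\{-b,\;2db-\nu\}+o(1)}. \tag{4.1}$$

*Moreover,*

$$\inf_{0<\ell\le N}e_N(\ell)=N^{-\nu/(2d+1)+o(1)},\qquad \hat\ell_N\sim\frac{2}{\pi N}\sqrt{\frac{\nu\log N}{d}},\qquad e_N(\hat\ell_N)=N^{-\nu/(3d)+o(1)}.$$

*Proof.* See Section 5.5. The proof uses Ramanujan's ${}_1\psi_1$ sum to obtain an exact formula for the boundary error. ∎

In one dimension, maximum likelihood attains the oracle exponent. Even so, the Gaussian kernel needs $n^{3+o(1)}$ points to match the uniform accuracy that a sufficiently smooth Matérn, or $k_{3/2}$, obtains from $n$.

## 5 Proofs

Constants $c,C>0$ may change from line to line and do not depend on $N$, $x$, or a varying lengthscale. In almost sure statements, constants and $o(1)$ terms may depend on the sample path. We take $N$ large throughout, and call a quantity *negligible* if it is $O(N^{-m})$ for every $m$.

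### 5.1 Rescaling and upper bounds

Put $\Omega=[0,N]^d$, $Z=NX_N=\{z_j\}$, and $\lambda=N\ell$. Multiplying the kernel by a constant changes neither the interpolant nor $\hat\sigma^2\mathbb V$. We may therefore use

$$\Psi(x)=\lambda^{-d}\Phi(x/\lambda)=\int e^{i\omega\cdot x}s(\lambda\omega)\,d\omega,$$

and $I$, $\mathsf K$, $\mathbb V$ and $\hat\sigma$ now refer to $\Psi$ and $Z$. The process $F_N=F(\cdot/N)$ has spectral density

$$s_N(\omega)\asymp N^{-2\nu}(N^{-1}+|\omega|)^{-2\nu-d}.$$

Let $\|g\|_*$ be the largest $L^2$ norm of $g$ over the unit lattice cubes in $\Omega$, and put $\mathcal E(\lambda)=\|F_N-IF_N\|_*$. We prove lower bounds in this norm, which is dominated by both the uniform norm and the $L^2(\Omega)$ norm.

Write $Iy(x)=\sum_ju_j(x)y_j$ and $E_x(\omega)=e^{i\omega\cdot x}-\sum_ju_j(x)e^{i\omega\cdot z_j}$. The weights $u_j(x)$ minimise

$$\mathbb V(x)=\int|E_x(\omega)|^2s(\lambda\omega)\,d\omega.$$

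We use the multivariate Ingham inequality (Komornik and Loreti, 2005, Ch. 8). There are $R\ge1$ and $c,C>0$, depending only on $d$ and the separation of the points, such that

$$c|v|^2\le\int_{|\omega-\xi|\le R}\Big|\sum_jv_je^{i\omega\cdot z_j}\Big|^2d\omega\le C|v|^2\qquad\text{for all }v,\xi. \tag{5.1}$$

In particular,

$$\mathsf K\succeq cS(aR\lambda)\,\mathrm{Id},\qquad \operatorname{Cov}(F_N|_Z)\succeq cN^{-2\nu}\,\mathrm{Id}. \tag{5.2}$$

**Lemma 5.1.** *There is $C_1$ such that, if $0<\varepsilon\le1$ and $p=p(\varepsilon\lambda)\in[d+1,N/C_1]$, then $\sup_\Omega\mathbb V\le(C_1\varepsilon)^pS(\varepsilon\lambda)$.*

*Proof.* Lemma 1 of Madych and Nelson (1992) gives an integer $\gamma_d$ with the following property. If a cube is divided into $(\gamma_dm)^d$ equal cells and one point is chosen in each, then every polynomial of degree less than $m$ is bounded on the cube by $e^{2d\gamma_dm}$ times its maximum modulus at these points.

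Take $m=\lceil p/2\rceil$ and a cube in $\Omega$ that contains $x$ and has cells of side $3\rho$. Each cell meets $Z$. By duality there are weights on the points of $Z$ in this cube, with $\ell^1$ norm at most $C^m$, that reproduce the value at $x$ of every polynomial of degree less than $m$. By Taylor's theorem their error on $e^{i\omega\cdot x}$ is at most

$$C^m\min\{1,(Cm|\omega|)^m/m!\}\le C^p\min\{1,|\omega|\}^{p/2}.$$

Minimality of $\mathbb V$, together with (2.1) and (2.2), gives

$$\mathbb V(x)\le C^pS(\varepsilon\lambda)\int\min\{1,|\omega|\}^p\,(a\varepsilon/|\omega|)^p\,d\omega\le(C_1\varepsilon)^pS(\varepsilon\lambda).\qquad∎$$

**Proposition 5.2.** *Let $\ell_N$ be deterministic and bounded. Suppose that $\lambda=N\ell_N\to\infty$, $p(\lambda)=o(N)$, and $S(\lambda)\le N^{-2\nu-d}$. Then, for large $N$, both $e_N(\ell_N)$ and $e_N^{\rm wc}(\ell_N)$ are at most $N^{-\nu}\sqrt{\log N}\,e^{Cp(C\lambda)}$.*

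*Proof.* Lemma 5.1 with $\varepsilon=1$ and (2.2) give

$$\int_{|\omega|\le R}|E_x|^2\le\frac{a\mathbb V(x)}{S(aR\lambda)}\le A:=e^{Cp(C\lambda)}.$$

By (5.1), $|u(x)|^2\le CA$, and hence the integral of $|E_x|^2$ over any ball of radius $R$ is at most $CA$. Therefore $\int_{|\omega|>1}|E_x|^2s_N\le CAN^{-2\nu}$.

The function $t^{-2\nu-d}/S(a\lambda t)$ is log-convex in $\log t$, so its maximum on $[1/N,1]$ is at an endpoint. Consequently

$$\int_{|\omega|\le1}|E_x|^2s_N\le\mathbb V(x)\sup_{|\omega|\le1}\frac{s_N(\omega)}{s(\lambda\omega)}\le C\mathbb V(x)\Big(\frac{N^{-2\nu}}{S(a\lambda)}+\frac{N^d}{S(a\ell_N)}\Big)\le CAN^{-2\nu}.$$

The integral $\int|E_x|^2s_N$ is the variance of $F_N(x)-IF_N(x)$. It is also comparable to the squared worst-case error at $x$, which proves the claim for $e_N^{\rm wc}$.

By (5.2), the error process is Hölder continuous in mean square with constant at most $N^C/S(aR\lambda)$. Dudley's entropy bound and Gaussian concentration show that, with probability at least $1-N^{-2}$, its supremum is at most $CA^{1/2}N^{-\nu}(\log N+w(aR\lambda))^{1/2}$. Now apply (2.3) and the Borel–Cantelli lemma. ∎

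**Lemma 5.3.** *Let the data be $\mathsf y=F_N|_Z$.*

1. *For $0<\beta<\nu$ and $1/N\le\delta\le1$,*
$$\hat\sigma^2\le C\sup_{|\omega|\le\delta}\frac{(1+N|\omega|)^{-2\beta}}{s(\lambda\omega)}+C(\delta N)^{-2\beta}\|\mathsf K^{-1}\|.$$
2. *If $v^\top\mathsf Kv\le\mu|v|^2$ on a deterministic subspace of dimension $m$, then $\hat\sigma^2$ stochastically dominates $cN^{-2\nu-d}\mu^{-1}\chi^2_m$.*

*Proof.* Multiply $F$ by a smooth cutoff equal to one on $D$. The product lies in $C^\beta\cap H^\beta$. A smooth Fourier cutoff then gives $F_N=f_1+f_2$ on $\Omega$, where $f_1$ has spectrum in $\{|\omega|\le\delta\}$ and

$$\int|\hat f_1|^2(1+N|\omega|)^{2\beta}\,d\omega\le CN^d,\qquad |f_2|\le C(\delta N)^{-\beta}.$$

The RKHS norm of $If_1$ is at most that of $f_1$, and the squared RKHS norm of $If_2$ is at most $n\|f_2\|_\infty^2\|\mathsf K^{-1}\|$. This proves the first claim.

For the second, let $v$ be the orthogonal projection of $\mathsf y$ onto the subspace. Then $n\hat\sigma^2\ge(v^\top\mathsf y)^2/(v^\top\mathsf Kv)\ge|v|^2/\mu$, and (5.2) applies. ∎

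### 5.2 The Runge phenomenon for every regular kernel

Say that $I$ is *$(m,\Lambda)$-unstable* if $\|Iy\|_*\ge\Lambda|y|$ for all $y$ in some $m$-dimensional subspace of $\mathbb R^n$.

**Proposition 5.4.** *There is $c>0$ such that, whenever $\min\{p(c\lambda),N\}$ is large enough, $I$ is $(r^d,e^{r/2})$-unstable for some integer $r\ge c\min\{p(c\lambda),N\}$.*

*Proof.* Let $J$ be a large fixed integer. In this proof, constants $C$ do not depend on $J$. Put

$$r_N=\lceil dN/J^6\rceil,\qquad r=\min\Big\{r_N,\Big\lfloor\frac{p(\lambda/J)}{8J^4}\Big\rfloor\Big\},\qquad M=J^4r,\qquad L=J^6r.$$

If $r<r_N$, let $\varepsilon=1/J$. If $r=r_N$, use continuity of $p$ to choose $\varepsilon\le1/J$ with $p(\varepsilon\lambda)=8M$. In both cases $8M\le p(\varepsilon\lambda)\le8J^4r_N\le N/C_1$ once $J$, and then $N$, are large. Lemma 5.1 and (2.1) yield

$$\int_{|\omega|\le\varepsilon/a}|E_x|^2\le a(C_1\varepsilon)^{8M}\qquad(x\in\Omega). \tag{5.3}$$

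*Step 1: a polynomial that vanishes on the design near a corner.* Let $\Sigma(x)=x_1+\dots+x_d$ and $\Delta=[0,r/d]^d$. At most $Cr^d$ points of $Z$ satisfy $\Sigma<2r$. Hence there is an $r^d$-dimensional space of polynomials of degree at most $Cr$ that vanish at all these points. Take $P$ in this space with $\|P\|_{L^2(\Delta)}=1$. Expansion in Legendre polynomials on $\Delta$ gives

$$|P(x)|\le\big(C(1+|x|/r)\big)^{Cr}\qquad(x\in\mathbb R^d).$$

*Step 2: damping.* With $T_M$ the Chebyshev polynomial, let

$$T(x)=\frac{T_M\big(1+(2r-\Sigma(x))/L\big)}{T_M(1+r/L)}.$$

The denominator is at least $\frac12e^{M\sqrt{r/L}}=\frac12e^{Jr}$, and $T\ge1$ on $\Delta$. The numerator has modulus at most one where $2r\le\Sigma\le2L$, and at most $(C(1+|x|/L))^M$ everywhere. Since $2e^{-Jr}(CJ^6)^{Cr}\le e^{-r}$ for large $J$,

$$|PT|\le e^{-r}\ \text{ on }\ \Omega\cap\{2r\le\Sigma\le2L\},\qquad |PT|\le\big(C(1+|x|/L)\big)^{2M}\ \text{ on }\ \mathbb R^d. \tag{5.4}$$

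*Step 3: band-limiting.* Let $\varphi$ be the characteristic function of a smooth even probability density supported in $\{|\omega|\le1/a\}$. Then $|\varphi(x)|\le\min\{1,C/(1+|x|)\}$ and $\varphi(x)\ge1-|x|^2/2$. Define

$$f(x)=P(x)\,T(x)\,\varphi\big(\varepsilon x/(3M)\big)^{3M}.$$

This is a Schwartz function with spectrum in $\{|\omega|\le\varepsilon/a\}$. On $\Delta$ the last factor is at least $e^{-r^2/(3M)}\ge e^{-r/4}$, so $\|f\|_{L^2(\Delta)}\ge e^{-r/4}$.

*Step 4: the data are small.* The function $f$ vanishes at the points of $Z$ with $\Sigma<2r$, and $|f|\le e^{-r}$ at the $O(L^d)$ points with $2r\le\Sigma\le2L$. Points of $\Omega$ with $\Sigma>2L$ exist only if $r<r_N$, in which case $\varepsilon=1/J$. At such points $|x|\ge L/d$, and for large $J$,

$$|f(x)|\le\Big(\frac{C|x|}{L}\Big)^{2M}\Big(\frac{CL}{J|x|}\Big)^{3M}\le e^{-r}\Big(\frac{L}{|x|}\Big)^d.$$

Summing squares over the separated set $Z$ shows that $y=f|_Z$ satisfies $|y|\le CL^{d/2}e^{-r}$.

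*Step 5: the interpolant reproduces $f$.* We have $1+|x|/L\le\varepsilon^{-1}(1+\varepsilon|x|/(3M))$. Thus (5.4) gives

$$|f(x)|\le(C/\varepsilon)^{2M}\big(1+\varepsilon|x|/(3M)\big)^{-M},$$

and so $\|f\|_{L^2(\mathbb R^d)}\le(C/\varepsilon)^{3M}$. Fourier inversion, the Cauchy–Schwarz inequality and (5.3) give, for $x\in\Omega$ and large $J$,

$$|f(x)-Iy(x)|\le C(C/\varepsilon)^{3M}(C_1\varepsilon)^{4M}\le(C/J)^M\le e^{-r}.$$

Consequently $r^{d/2}\|Iy\|_*\ge\|Iy\|_{L^2(\Delta)}\ge e^{-r/4}-r^{d/2}e^{-r}$. For large $r$, this and Step 4 imply $y\ne0$ and $\|Iy\|_*\ge e^{r/2}|y|$. The linear map $P\mapsto y$ is therefore injective, and its range is the required subspace. ∎

The dimension of the unstable subspace is what allows us to treat all lengthscales on a single sample path.

**Lemma 5.5.** *Let $\Lambda\ge2$.*

1. *If $I$ is $(m,\Lambda)$-unstable, then $e_N^{\rm wc}\ge cN^{-\nu}\Lambda$, even when the supremum is restricted to $C_c^\infty$ functions. Moreover, for $t>0$,*
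$$\mathbb P\big(\mathcal E(\lambda)\le tN^{-\nu}\Lambda\big)\le(Ct)^m.$$
2. *Suppose that $I$ is $(m,\Lambda)$-unstable and $\|\mathsf K^{-1}\|\le e^A$ for every $\lambda$ in an interval $\mathcal I\subset[1,N^2]$, where $A\ge\log N$. Then, for $t\ge e^{-A}$,*
$$\mathbb P\Big(\inf_{\lambda\in\mathcal I}\mathcal E(\lambda)\le tN^{-\nu}\Lambda,\ \ \|F\|_{L^\infty(D)}\le N\Big)\le e^{CA}(Ct)^m.$$

*The constants do not depend on $m$, $\Lambda$, $A$ or $t$.*

*Proof.* Choose a smooth $\chi$ supported in $\{|x|<1/(2\rho)\}$ with $\chi(0)=1$ and $\|\chi\|_2\le1$. The function $g_y=\sum_jy_j\chi(\cdot-z_j)$ has data $y$. Its summands have disjoint supports, so its norm in the RKHS of $F_N$ is at most $CN^\nu|y|$. For $y$ in the unstable subspace, $\|g_y-Ig_y\|_*\ge\Lambda|y|/2$. This proves the worst-case bound.

Let $g_1,\dots,g_m$ be an RKHS-orthonormal basis of the space of these functions. Write $F_N=\sum_i\xi_ig_i+F'$, where $\xi$ is standard normal and independent of $F'$. Given $F'$, the set of $\xi$ for which $\mathcal E\le tN^{-\nu}\Lambda$ has diameter at most $Ct$. It lies in a cube of that side, which has probability at most $(Ct)^m$.

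For the second claim, differentiate $\mathsf k(x)^\top\mathsf K^{-1}\mathsf y$ in $\lambda$. On the event $\|F\|_{L^\infty(D)}\le N$, this shows that $\mathcal E$ is Lipschitz on $\mathcal I$ with constant $N^Ce^{2A}$. Apply the first claim, with $2t$ in place of $t$, on a net of $e^{CA}$ points. ∎

### 5.3 Proofs for Section 3

**Proof of Theorem 3.1.** Here $\lambda=\ell N$. Since $S$ decays faster than every power, Proposition 5.2 gives the upper bounds. For the lower bounds, combine Proposition 5.4 with Lemma 5.5(1), taking $t=N^{-\epsilon}$. As $r\to\infty$, the probabilities $(CN^{-\epsilon})^{r^d}$ are summable for every $\epsilon>0$. ∎

**Proof of Theorem 3.2.** By (2.3), $w=o(\log^2t)$ is equivalent to $p=o(\log t)$, and $w=O(\log^2t)$ is equivalent to $p=O(\log t)$. Also, $w/\log^2t\to\infty$ implies $p/\log t\to\infty$. Claims 1 and 3 now follow from Theorem 3.1, whose lower bound was proved for $\mathcal E$, and the monotonicity of $p$.

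If $p=O(\log t)$, the first step in the proof of Proposition 5.2 gives $A\le N^C$ with $C$ independent of $\nu$. That proof then shows that $e_N^{\rm wc}\to0$ for large $\nu$. Every $f\in C^\infty(D)$ extends to a function in $H^{\nu+d/2}(\mathbb R^d)$, so $I_{N,\ell}f\to f$.

If $p\ne O(\log t)$, the worst-case error over smooth functions is unbounded for every $\nu$. The operators $I_{N,\ell}\colon C^\infty(D)\to C(D)$ are then not equicontinuous. The Banach–Steinhaus theorem for Fréchet spaces completes claim 2. ∎

**Proof of Theorem 3.3.** Write $S_*=S(\lambda)$. By (2.2), $S(c\lambda)=N^{o(1)}S_*$ for every fixed $c>0$. Lemma 5.1 gives $\mathbb V(x)\le N^{o(1)}S_*$. Applying (5.1) to the separated set $Z\cup\{x\}$ gives the matching lower bound. It remains to show that $\hat\sigma^2=N^{-2\nu+o(1)}/S_*$.

For the upper bound use Lemma 5.3(1) with $\delta=1$. By log-convexity, the supremum there is at most $C+CN^{-2\beta}/S(a\lambda)$. By (5.2), $\|\mathsf K^{-1}\|\le N^{o(1)}/S_*$. Since $S_*$ is negligible, the bound follows on letting $\beta\uparrow\nu$.

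For the lower bound, recall that $1/(\mathsf K^{-1})_{jj}$ is the variance at $z_j$ given the other points. Those points have fill distance at most $4\rho$, so Lemma 5.1 gives $\operatorname{tr}\mathsf K^{-1}\ge nN^{-o(1)}/S_*$. Comparison with the bound on $\|\mathsf K^{-1}\|$ shows that at least $N^{d-o(1)}$ eigenvalues of $\mathsf K$ are at most $N^{o(1)}S_*$. Apply Lemma 5.3(2), the bound $\mathbb P(\chi_m^2\le m/2)\le e^{-cm}$, and Borel–Cantelli. ∎

**Proof of Proposition 3.4.** With $h(u)=e^{-u^\gamma}2^{-ud}$, the spectral density is proportional to $\sum_{j\ge0}h(j)\exp(-4^{-j}|\omega|^2/2)$. Define $S$ by

$$S(t)\propto\int_0^\infty h(u)\exp(-4^{-u}t^2/2)\,du,\qquad S(0)=1.$$

Comparing each summand with the integrals over the adjacent unit intervals gives $cS(2|\omega|)\le s(\omega)\le CS(|\omega|/2)$. The integrand is jointly log-concave in $(u,\log t)$. By Prékopa's theorem on marginals of log-concave functions, $w$ is convex in $\log t$.

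Restricting the integral to $[\log_2t,1+\log_2t]$ gives $w(t)\le C\log^\gamma t$ for large $t$. Splitting it at $\frac12\log_2t$ gives $w(t)\ge c\log^\gamma t$. The order of $p$ follows from (2.3). ∎

### 5.4 Proof of Theorem 4.1

For a Gaussian mixture, Jensen's inequality gives $s(b\omega)/s(0)\ge(s(\omega)/s(0))^{b^2}$ for $b\ge1$. Hence, by (2.1),

$$w(bt)\le C_b(1+w(t)). \tag{5.5}$$

Next, $|\omega|^{|\alpha|}|D^\alpha e^{-\tau|\omega|^2}|\le C_{\alpha,\delta}\,e^{-(1-\delta)\tau|\omega|^2}$ for $0<\delta<1$. Jensen's inequality gives $|\omega|^{|\alpha|}|D^\alpha s|\le C_{\alpha,\delta}\,s^{1-\delta}$. Taking $\delta$ small in terms of $\alpha$ and using the chain rule, we obtain

$$|\omega|^{|\alpha|}|D^\alpha s|\le C_\alpha,\qquad |\omega|^{|\alpha|}|D^\alpha(1/s)|\le C_\alpha s^{-2}. \tag{5.6}$$

**Lemma 5.6 (Saturation).** *There is $C_0$, independent of $\nu$, such that for every $\epsilon>0$ and all large $N$,*

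$$\mathcal E(\lambda)\ge N^{-\epsilon}e^{-C_0w(\lambda)}\qquad\text{whenever }\ C_0w(\lambda)\le\tfrac12\nu\log N.$$

*Proof.* Write $g=IF_N=\sum_jv_j\Psi(\cdot-z_j)$. In the stated range, (5.2) and (5.5) give $|v|\le N^C$. Since $\Psi\ge0$ and $\int\Psi$ does not depend on $\lambda$, also $\|g\|_{L^1(\mathbb R^d)}\le N^C$.

Choose a real even Schwartz function $\theta$ with $\theta(0)=1$ and spectrum in a compact annulus around the origin. After a dilation depending only on $d$ and $\rho$, we have $\sum_{i\ne j}|\theta(z_j-z_i)|\le\frac12$ for every $j$. Let $\psi$ be the function with the same spectrum that satisfies $\psi*\Psi=\theta$. All moments of $\psi$ vanish. By (5.5), (5.6) and integration by parts,

$$|\psi(x)|\le C_me^{C_0w(\lambda)}(1+|x|)^{-m}$$

for every $m$, where $C_0$ depends on neither $m$ nor $\nu$.

*The interior coefficients are small.* Put $\beta=3\nu/4$, and let $z_j$ be at distance at least $N/8$ from $\partial\Omega$. In $(\psi*g)(z_j)$ the integral over $\mathbb R^d\setminus\Omega$ is negligible. On $\Omega$, write $g=(g-F_N)+F_N$ and subtract from $F_N$ its Taylor polynomial at $z_j$. This gives

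$$\Big|\sum_iv_i\theta(z_j-z_i)\Big|=|(\psi*g)(z_j)|\le\Gamma:=Ce^{C_0w(\lambda)}\big(\mathcal E(\lambda)+N^{-\beta}\big).$$

The terms with $|z_i-z_j|>\sqrt N$ are negligible, so

$$|v_j|\le2\Gamma+\tfrac12\max_{|z_i-z_j|\le\sqrt N}|v_i|.$$

Iterating $\lfloor\sqrt N/8\rfloor$ times gives $|v_j|\le5\Gamma$ whenever $z_j$ is at distance at least $N/4$ from $\partial\Omega$.

*They cannot all be very small.* Let $j=\lfloor\epsilon'\log_2N\rfloor$ for a small $\epsilon'>0$. Put $H=2^{-j}N$ and $\theta_H=H^{-d}\theta(\cdot/H)$, and let $x_0$ be the centre of $\Omega$. By (5.6),

$$|(\theta_H*\Psi)(x)|\le C_mH^{-d}(1+|x|/H)^{-m}.$$

Hence $|(\theta_H*g)(x_0)|\le C\Gamma$, the contribution of the coefficients near the boundary being negligible. It follows that

$$\xi_j:=\int_\Omega\theta_H(x_0-x)F_N(x)\,dx\qquad\text{satisfies}\qquad|\xi_j|\le C\Gamma.$$

A change of variables shows that $\xi_j$ depends only on $j$ and $F$. It is a centred normal variable. Its standard deviation is at least $c2^{-j\nu}$ for large $j$: this holds for the integral over $\mathbb R^d$ by the spectral representation, and the remainder has standard deviation $O(2^{-jm})$ for every $m$.

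By Borel–Cantelli, $|\xi_j|\ge2^{-j(\nu+1)}\ge N^{-\epsilon'(\nu+1)}$ eventually. Thus

$$\mathcal E(\lambda)\ge cN^{-\epsilon'(\nu+1)}e^{-C_0w(\lambda)}-N^{-3\nu/4},$$

and the claim follows on taking $\epsilon'$ small. ∎

**Proof of Theorem 4.1.** For the first claim, choose $\lambda$ with $w(\lambda)=(2\nu+d)\log N$. Then $\lambda\to\infty$ and $\lambda\le N$. By (5.5), $p(C\lambda)=o(w(C\lambda))=o(\log N)$, so Proposition 5.2 applies.

For the second claim we need the crude bound

$$\|\mathsf K^{-1}\|\le N^{Cn}\qquad(1\le\lambda\le N^2). \tag{5.7}$$

With $\varphi$ as in Proposition 5.4, let

$$g_j(x)=\varphi\Big(\frac{x-z_j}{nN^2}\Big)^n\prod_{i\ne j}\frac{(x-z_i)\cdot(z_j-z_i)}{|z_j-z_i|^2}.$$

Then $g_j(z_i)=\delta_{ij}$ and $\|g_j\|_2\le N^{Cn}$. The spectrum of $g_j$ lies in $\{|\omega|\le N^{-2}\}$, where $s(\lambda\omega)\ge c$. Hence $|v_j|=|\sum_iv_ig_j(z_i)|\le N^{Cn}(v^\top\mathsf Kv)^{1/2}$, which proves (5.7).

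By hypothesis and (5.5), $p(c\lambda)\ge c'w(\lambda)$ for large $\lambda$. Fix $\vartheta>0$. Cover the $\lambda\le N^2$ with $w(\lambda)\ge\vartheta\log N$ by the intervals $W\le w(\lambda)\le2W$, for $W=2^i\vartheta\log N\le N$, and a last interval $w(\lambda)\ge N$, to which we assign $W=N$.

On each interval, Proposition 5.4 shows that $I$ is $(\lceil cW\rceil^d,e^{cW/2})$-unstable. Apply Lemma 5.5(2) with $t=e^{-cW/4}$. We may take $A=CW$ by (5.2), except on the last interval, where (5.7) allows $A=CN^d\log N$. In every case $A=o(W^{d+1})$, so the exceptional probability is at most $\exp(-c''W^{d+1})$. These probabilities are summable over the intervals and over $N$. Thus, for all large $N$,

$$\mathcal E(\lambda)\ge N^{-\nu}e^{c_0\min\{w(\lambda),N\}}\qquad\text{whenever }\ w(\lambda)\ge\vartheta\log N,\ \ \lambda\le N^2, \tag{5.8}$$

where $c_0$ depends on neither $\nu$ nor $\vartheta$. Take $\vartheta=\nu/(2C_0)$ and use Lemma 5.6 for the remaining $\lambda$. The claim follows with $\kappa=\min\{1/3,c_0/(2C_0)\}$. ∎

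### 5.5 Proof of Theorem 4.2

Put $q=e^{-1/(2\lambda^2)}$, $Q=q^2$, and $B=e^{\pi^2\lambda^2/12}=N^b$. We now normalise the kernel as $q^{|x-y|^2}$, which does not affect $\mathcal L$. Write $(t)_j=\prod_{i=0}^{j-1}(1-tQ^i)$.

Compare the logarithms of these products with $\int_0^\infty\log(1-e^{-u})\,du=-\pi^2/6$ and $\int_0^\infty\log(1+e^{-u})\,du=\pi^2/12$. This gives $(Q)_\infty\ge B^{-2}$ for every $\lambda$ and, as $\lambda\to\infty$,

$$(Q)_\infty=\lambda^{O(1)}B^{-2},\qquad(-q)_\infty\asymp B,\qquad(Q)_j\sim(Q)_\infty\ \text{ for }j\ge\lambda^3. \tag{5.9}$$

In Steps 1–4, $b$ lies in a compact interval $[b_1,b_2]\subset(0,\infty)$. Thus $\lambda\asymp\sqrt{\log N}$ and $e^{O(\lambda)}=N^{o(1)}$.

*Step 1: the Lagrange functions.* The interpolant is a tensor product, so we first take $d=1$. The kernel translates at $0,\dots,N$ span the functions $q^{x^2}P(Q^{-x})$ with $\deg P\le N$. Therefore

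$$u_j(x)=q^{x^2-j^2}\prod_{0\le i\le N,\ i\ne j}\frac{1-Q^{i-x}}{1-Q^{i-j}}. \tag{5.10}$$

Extending the product over all $i\ge0$ gives

$$\bar u_j(x)=G(x)\frac{(-q)^j}{(Q)_j(1-Q^{j-x})},\qquad G(x)=q^{x^2}\frac{(Q^{-x})_\infty}{(Q)_\infty}.$$

If $x=m+\tau$ with $m\in\mathbb N_0$ and $0<\tau<1$, then

$$|G(x)|=q^{-x-\tau(1-\tau)}\frac{(Q^\tau)_{m+1}(Q^{1-\tau})_\infty}{(Q)_\infty}\le q^{-x-1}\min\{1-Q^\tau,1-Q^{1-\tau}\}.$$

Considering $j>x$ and $j<x$ separately, we obtain

$$|\bar u_j(x)|\le q^{|j-x|-1}/(Q)_\infty\qquad(x\ge0). \tag{5.11}$$

On $[\frac14,\frac34]$ we also have $-G(x)\ge q(Q^{-x}-1)(1-Q^{1-x})\ge c\lambda^{-4}$.

For $0\le x\le N/2$ and $j\le N$, the ratio $u_j/\bar u_j=\prod_{i>N}(1-Q^{i-j})/(1-Q^{i-x})$ lies in $[0,2]$. It is $1+O(\lambda^2Q^{N/4})$ if $j\le3N/4$. By (5.11), replacing $(u_j)_{j\le N}$ with $(\bar u_j)_{j\ge0}$ therefore has a negligible effect on polynomially bounded data. The half $x\ge N/2$ follows by reflection.

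*Step 2: an exact formula.* We use Euler's identity and a special case of Ramanujan's ${}_1\psi_1$ sum (Gasper and Rahman, 2004, (II.1) and (II.29)). For $0<|t|<1$,

$$\sum_{j\ge0}\frac{t^j}{(Q)_j}=\frac1{(t)_\infty},\qquad\sum_{r\in\mathbb Z}\frac{t^r}{(-qzQ^r)_\infty}=\frac{(Q)_\infty}{(t)_\infty}\frac{\Theta(zt)}{\Theta(z)}.$$

Here $\Theta(z)=\sum_{j\in\mathbb Z}q^{j^2}z^j=(Q)_\infty(-qz)_\infty(-q/z)_\infty$.

Let $z=e^\zeta$ with $\zeta$ complex and $|\zeta|\le1/(4\lambda^2)$. For $x<0$, expanding $(1-Q^{j-x})^{-1}$ as a geometric series and using Euler's identity gives

$$\sum_{j\ge0}\bar u_j(x)z^j=G(x)\sum_{r\ge0}\frac{Q^{-xr}}{(-qzQ^r)_\infty}.$$

Ramanujan's sum turns this into

$$\sum_{j\ge0}\bar u_j(x)e^{\zeta(j-x)}=\frac{\sum_{j\in\mathbb Z}q^{(j-x)^2}e^{\zeta(j-x)}}{\sum_{j\in\mathbb Z}q^{j^2}e^{\zeta j}}-e^{-\zeta x}G(x)\sum_{r\ge1}\frac{Q^{xr}}{(-qzQ^{-r})_\infty}. \tag{5.12}$$

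Both sides are entire in $x$, so (5.12) also holds for $x\ge0$.

By Poisson summation, the first term on the right is $1+O(e^{-2\pi^2\lambda^2})=1+O(B^{-24})$. For the second, use $|1+tz|\ge1+t-t|z-1|$ for $t>0$. Since $|z-1|\sum_{i\ge0}qQ^i\le C$, this gives $|(-qz)_\infty|\ge cB$. Each of the $r$ further factors in $(-qzQ^{-r})_\infty$ has modulus at least $3/2$. Finally, $|e^{-\zeta x}G(x)Q^{xr}|\le q^{-1}$. Thus (5.12) equals $1+O(1/B)$, uniformly in $x\ge0$ and $\zeta$.

Let $m_k(x)=\sum_ju_j(x)(j-x)^k$. Cauchy's estimates in $\zeta$ give the first bound below, for each fixed $k$. The second follows by taking $\zeta=0$, where all terms of the last series in (5.12) are positive:

$$|m_k(x)-\delta_{k0}|\le N^{-b+o(1)}\ \text{ on }[0,N],\qquad m_0(x)-1\ge N^{-b-o(1)}\ \text{ on }[\tfrac14,\tfrac34]. \tag{5.13}$$

*Step 3: the smooth part of the error.* Return to dimension $d$ and expand $F_N$ in a Taylor polynomial at $x$. For every $\beta<\nu$, (5.9), (5.11) and (5.13) give

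$$IF_N(x)-F_N(x)=F_N(x)\Big(\prod_{i=1}^dm_0(x_i)-1\Big)+O\big(N^{-1-b+o(1)}+N^{2db-\beta+o(1)}\big).$$

This proves the upper bound in (4.1). Since $F(0)\ne0$, evaluation on $[\frac14,\frac34]^d$ also gives $\mathcal E\ge N^{-b-o(1)}$ whenever $-b\ge2db-\nu+\epsilon$ for a fixed $\epsilon>0$.

*Step 4: the rough part of the error.* Fix $m$. In one dimension, let $y$ be supported on the $m$ integers following $\lceil\lambda^3\rceil$, and put $c_j=y_j(-q)^j/(Q)_j$. By (5.9), $|c_j|=N^{2b+o(1)}|y_j|$. With all sums and products taken over these $m$ indices and $t=Q^{-x}$,

$$\sum_jy_j\bar u_j(x)=\frac{G(x)P(t)}{\prod_j(1-Q^jt)},\qquad P(t)=\sum_jc_j\prod_{i\ne j}(1-Q^it).$$

For $x\in[\frac14,\frac34]$ the modulus of this expression is at least $c\lambda^{-4}|P(t)|$, and $t$ ranges over an interval of length $\asymp\lambda^{-2}$ near $1$. The polynomial $P$ has degree less than $m$, and $Q^{-j}=e^{O(\lambda)}$. Extrapolation therefore gives

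$$|c_j|=\frac{|P(Q^{-j})|}{\prod_{i\ne j}|1-Q^{i-j}|}\le e^{O(m\lambda)}\,\|P(Q^{-x})\|_{L^2(1/4,\,3/4)}.$$

Hence $\|Iy\|_{L^2(0,1)}\ge N^{2b-o(1)}|y|$. Singular values multiply under tensor products, so in dimension $d$ the operator $I$ is $(m^d,N^{2db-o(1)})$-unstable.

Divide $[b_1,b_2]$ into finitely many short intervals. On each, apply Lemma 5.5(2) with $A=C\log N$, $t=N^{-\epsilon}$, and $m$ so large that the probabilities are summable. This gives $\mathcal E\ge N^{2db-\nu-o(1)}$ uniformly, and completes the proof of (4.1).

*Step 5: the best lengthscale.* If $b_1$ is small, Lemma 5.6 gives $\mathcal E\ge N^{-\nu/(2d+1)}$ for all $b\le b_1$. If $b_2$ is large, (5.8) gives $\mathcal E\ge1$ for all $b\ge b_2$ with $\ell\le N$. On $[b_1,b_2]$ the exponent in (4.1) is smallest at $b=\nu/(2d+1)$. This proves the oracle rate.

*Step 6: maximum likelihood.* Let $\mathsf K_m=(q^{(i-j)^2})_{i,j=0}^m$, so that $\mathsf K=\mathsf K_N^{\otimes d}$. Vandermonde's formula gives $\det\mathsf K_m=\prod_{j=0}^m(Q)_j$. Therefore

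$$n^{-1}\log\det\mathsf K\ge d\log(Q)_N\ge-2db\log N, \tag{5.14}$$

and by (5.9) the two ends differ by $o(\log N)$ for fixed $b>0$.

By (5.10), the error in predicting the value at $0$ from those at $1,\dots,m$ has the coefficient vector $v^{(m)}$ below. Its variance is $\det\mathsf K_m/\det\mathsf K_{m-1}$:

$$v^{(m)}_j=(-q)^j\frac{(Q)_m}{(Q)_j(Q)_{m-j}},\qquad v^{(m)\top}\mathsf K_mv^{(m)}=(Q)_m. \tag{5.15}$$

We shall also use that $\lambda^d\hat\sigma^2$ is non-decreasing in $\lambda$. This holds because the spectral density of $\lambda^{-d}q^{|x|^2}$ decreases with $\lambda$.

Put $b_*=\nu/(3d)$. By Poisson summation the Toeplitz symbol of $\mathsf K_N$ is at least $\lambda e^{-\pi^2\lambda^2/2}$, so $\|\mathsf K^{-1}\|\le B^{6d}$ for $\lambda\ge1$. At $b=b_*$, Lemma 5.3(1) with $\delta=1/\lambda$ gives $\hat\sigma^2\le N^{o(1)}$; the change of normalisation costs only a power of $\lambda$. Hence

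$$\mathcal L\le(-2\nu/3+o(1))\log N\qquad\text{at }b=b_*. \tag{5.16}$$

We show that $\mathcal L$ is larger than this whenever $|b-b_*|\ge\epsilon$.

*(i) $b\le b_*-\epsilon$.* Since $|\mathsf y|^2/n\to\int_DF^2>0$, we have $\hat\sigma^2\ge|\mathsf y|^2/(n\|\mathsf K\|)\ge c(1+\lambda)^{-d}$. By (5.14), $\mathcal L\ge(-2\nu/3+2d\epsilon-o(1))\log N$.

*(ii) $b_*+\epsilon\le b\le b_3$, for any fixed $b_3$.* Take $m=2\lceil\lambda^3\rceil$. By (5.9), $(Q)_m=N^{-2b+o(1)}$ and $|v^{(m)}_{m/2}|=N^{2b+o(1)}$. The Rayleigh quotient of $v^{(m)}$ is thus at most $N^{-6b+o(1)}$.

The translates of $v^{(m)}$ by multiples of $2m$ have disjoint supports and negligible cross terms in $\mathsf K_N$. Their tensor products span a subspace of dimension $N^{d-o(1)}$ on which $v^\top\mathsf Kv\le N^{-6db+o(1)}|v|^2$. Lemma 5.3(2) gives $\hat\sigma^2\ge N^{6db-2\nu-o(1)}$ for each rational $b$. Monotonicity of $\lambda^d\hat\sigma^2$ makes this uniform in $b$. By (5.14),

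$$\mathcal L\ge(4db-2\nu-o(1))\log N\ge(-2\nu/3+4d\epsilon-o(1))\log N.$$

*(iii) $b\ge b_3$.* Take $m=N$ and $j=\lfloor\min\{\lambda^2,N/2\}\rfloor$. Then

$$|v^{(N)}_j|=q^j\prod_{i=1}^j\frac{1-Q^{N-j+i}}{1-Q^i}\ge q^j\prod_{i=1}^j(1+Q^i)\ge e^{-1/2}(1+e^{-1})^j.$$

Apply Lemma 5.3(2) to the line spanned by $(v^{(N)})^{\otimes d}$. By (5.15), except with probability $O(N^{-3})$,

$$\hat\sigma^2(Q)_N^d\ge N^{-C}(1+e^{-1})^{2dj}.$$

By Borel–Cantelli this eventually holds at all $O(N\log N)$ points $\lambda=(1+1/N)^i$ in $[1,N^2]$. Between consecutive points the left side falls by at most a constant factor, because $\lambda^d\hat\sigma^2$ and $\lambda^{2N}(Q)_N$ are non-decreasing. If $b_3$ is large, (5.14) therefore gives $\mathcal L\ge0$ throughout this range.

Comparison with (5.16) shows that $\mathcal L$ has a minimiser for large $N$, and that every minimiser has $b\to b_*$. This is the asymptotic formula for $\hat\ell_N$. By (4.1), the corresponding error exponent is $\max\{-\nu/(3d),-\nu/3\}=-\nu/(3d)$. ∎
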